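# THE EXACT COMPLEXITY OF STRONGLY CONVEX THREE-COMPOSITE OPTIMIZATION UNDER A PRESCRIBED ORDER OF GRADIENT AND PROXIMAL STEPS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimization of $f(x)+g(x)+h(Ax)$, where $h$ is convex, $A$ is surjective, and the smooth functions $f$ and $g$ have curvature bounds that make their sum strongly convex. We ask what is gained by keeping $f$ and $g$ apart. For every prescribed finite order of gradient evaluations and preconditioned proximal steps on $h^*$, and for any number of smooth terms, we determine the exact dimension-free minimax error of deterministic methods, measured by the distance to the solution. It is given by a convex program with one variable per step and is attained by an explicit primal-dual algorithm. With one gradient of each term and one proximal step per iteration, the resulting linear rate is strictly better than the optimal worst-case rate of methods that merge $f$ and $g$. Below an explicit threshold, the second term does not slow the rate at all. For equally smooth terms the speedup tends to $\sqrt7/2$ as the condition number grows, and in this limit no other prescribed order with the same budget does better.

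*Mathematics subject classification:* 90C25, 90C60, 65K05.

*Key words:* Composite optimization, Primal-dual algorithm, Oracle complexity, Optimal convergence rate.

## 1. Introduction

Let $A:X\to Y$ be a surjective linear operator between Euclidean spaces, let $h$ be a proper closed convex function on $Y$, and let $f,g$ be smooth functions on $X$. We study the problem

$$\min_{x\in X}\ f(x)+g(x)+h(Ax). \tag{1.1}$$

We assume that $f-\frac{\mu_1}{2}\|\cdot\|^2$ and $g-\frac{\mu_2}{2}\|\cdot\|^2$ are convex, that their gradients are Lipschitz with constants $\ell_1,\ell_2>0$, and that $\mu:=\mu_1+\mu_2>0$. One of $\mu_1,\mu_2$ may be negative.

**Example 1.1.** An elastic net model fitted to two data sets has this form. Here $f$ is a smooth convex loss for the first set plus a ridge term, $g$ is such a loss for the second set, $A=I$, and $h$ is a multiple of $\|\cdot\|_1$.

**Example 1.2.** Let $h_0$ be a nonconvex penalty such that $h:=h_0+\frac\nu2\|\cdot\|^2$ is convex. Minimizing $f(x)+h_0(Ax)$ is problem (1.1) with $g(x)=-\frac\nu2\|Ax\|^2$. Our assumptions hold when $\mu_1>\nu\|A\|^2$.

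Long, Nie, Li and Peng [8], extending Guo, Wang and Xiao [6], proposed a preconditioned primal-dual method for (1.1) and analyzed it without convexity. An iteration costs one gradient of $f$, one gradient of $g$ and one proximal step on $h^*$ in the metric $\tau AA^\top$. They impose the same hypothesis on $f$ and $g$ and use both only through gradients, so the two terms could be merged into one. This suggests a question. *At the same cost per iteration, can a method that keeps $f$ and $g$ apart be faster than every method that merges them, and by how much?*

When the terms are merged, the optimal rate is known. Put

$$\rho(\ell):=1-\sqrt{\mu/(\mu+\ell)}.$$

For $h=0$, the triple momentum method [13] and the information-theoretic exact method [12] reduce the distance to the solution at the rate $\rho(\ell_1+\ell_2)$, and Drori and Taylor [4] proved a matching lower bound. Upadhyaya *et al.* [14] recently attained the same rate for general convex $h$ with Prox-ITEM and Prox-TMM. The lower bound also applies to every deterministic method that evaluates $\nabla f$ and $\nabla g$ at common points, including that of [8]; see Remark 4.1.

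When the terms are kept apart, optimal orders of complexity are known for finite sums [15], and gradient sliding [7] saves evaluations of the term with the smaller Lipschitz constant. The cyclic method of [9] improves on unaccelerated gradient descent by a constant factor. Accelerated primal-dual methods that avoid the preconditioner are given in [1, 2]. These results do not identify the optimal rate for (1.1).

Our contributions are as follows.

(a) For any number of smooth terms and any finite order of calls fixed in advance, we find the exact minimax error of deterministic methods and an algorithm that attains it (Theorems 3.1 and 3.2). This extends the exact results of [4, 12, 14], which concern one smooth term.

(b) For (1.1) with the cyclic order $\nabla f,\nabla g,\mathrm{Prox}$, we determine the optimal rate $\rho_*$ (Theorems 4.1 and 4.2). If $\ell_2\le\ell_1$, then

$$\rho(\ell_1)\le\rho_*<\rho(\ell_1+\ell_2/2),$$

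and we characterize the case $\rho_*=\rho(\ell_1)$. As $\mu\to0$ with $\ell_1,\ell_2$ fixed, $\ln(1/\rho_*)\sim\sqrt{\mu/\ell_*}$, where

$$\ell_*:=\begin{cases}\ell_1, & \ell_2\le\frac9{16}\ell_1,\\[1mm] \frac17\big(16\ell_1+16\ell_2-24\sqrt{\ell_1\ell_2}\big), & \frac9{16}\ell_1\le\ell_2\le\ell_1.\end{cases} \tag{1.2}$$

Thus for $\ell_1=\ell_2=\ell$ the effective constant is $8\ell/7$ instead of $2\ell$. In the same limit, no other prescribed order with the same number of calls of each kind improves on $\ell_*$ (Theorem 4.3).

All comparisons are between worst cases over the class defined by $\mu_1,\mu_2,\ell_1,\ell_2$, in unrestricted dimension. Randomized methods are not considered.

Section 2 describes the oracle model and the convex program. Section 3 presents the algorithm and proves its optimality. Section 4 derives the rates for (1.1).

## 2. Preliminaries

We allow $m\ge1$ smooth terms and consider

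$$\min_{x\in X}\ \sum_{i=1}^m f_i(x)+h(Ax). \tag{2.1}$$

Problem (1.1) is the case $m=2$.

**Assumption 2.1.** (i) There are $\mu_i\in\mathbb R$ and $\ell_i>0$, with $\mu:=\sum_i\mu_i>0$, such that each $F_i:=(f_i-\frac{\mu_i}2\|\cdot\|^2)/\ell_i$ is convex and has a $1$-Lipschitz gradient.

(ii) The operator $A$ is surjective, and $h$ is proper, closed and convex.

Problem (2.1) then has a unique solution $x^*$. Writing $a_i^*:=\nabla F_i(x^*)$, it is characterized by

$$-\mu x^*-\sum_i\ell_ia_i^*\in\partial(h\circ A)(x^*). \tag{2.2}$$

For positive definite $M$, let $\mathrm{Prox}^M_{h^*}(v):=\arg\min_y\{h^*(y)+\frac12\langle M(y-v),y-v\rangle\}$.

**Definition 2.1.** A *call of type* $i\ge1$ at $z\in X$ returns $f_i(z)$ and $\nabla f_i(z)$. A *call of type* $0$ at $z\in X$, with a freely chosen $\gamma>0$, returns

$$y=\mathrm{Prox}^M_{h^*}(M^{-1}Az),\qquad M=\gamma AA^\top.$$

For this $y$ and $p:=z-\gamma A^\top y$, the optimality condition reads $Ap\in\partial h^*(y)$. Hence

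$$(z-p)/\gamma\in\partial(h\circ A)(p). \tag{2.3}$$

**Remark 2.1.** If $h$ is nonconvex and $h^*$ is proper, these calls cannot distinguish $h$ from $h^{**}$. Our results then apply to (2.1) with $h^{**}$ in place of $h$.

**Definition 2.2.** A *schedule* is a sequence $\sigma=(\sigma_1,\dots,\sigma_T)$ in $\{0,1,\dots,m\}$. A deterministic method *follows* $\sigma$ if it is given $A$, $x_0$ and the constants $\mu_i,\ell_i$, makes $T$ calls, the $n$th of type $\sigma_n$, and returns a point $\hat x$. Its queries and output may depend arbitrarily on earlier answers. The *minimax error* is

$$\mathcal E(\sigma):=\inf\ \sup\ \frac{\|\hat x-x^*\|}{\|x_0-x^*\|}.$$

The infimum is over these methods. The supremum is over all problems, of any dimension, that satisfy Assumption 2.1 with the given constants, and over all $x_0\ne x^*$.

**Lemma 2.1.** *Let $D_i(u):=F_i(u)-F_i(x^*)-\langle a_i^*,u-x^*\rangle-\frac12\|\nabla F_i(u)-a_i^*\|^2$. Then $D_i\ge0$, and for all $u,z\in X$,*

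$$D_i(u)-D_i(z)\le\big\langle\nabla F_i(u)-a_i^*,\ (u-\nabla F_i(u))-(z-\nabla F_i(z))\big\rangle.$$

*Proof.* This is a rearrangement of the inequality [11, Theorem 2.1.5]

$$F_i(z)\ge F_i(u)+\langle\nabla F_i(u),z-u\rangle+\tfrac12\|\nabla F_i(z)-\nabla F_i(u)\|^2.$$

Taking $u=x^*$ gives $D_i\ge0$. □

The convex program is built from two scalar functions. For $w,w',\eta\ge0$, define

$$\begin{aligned}\varphi(w,\eta)&:=\sup_{b\in\mathbb R}\{-\eta b+wb(1-b)\},\\ \psi(w,w',\eta)&:=\sup_{b,\omega\in\mathbb R}\{-\eta b+w(b-\omega)(1-b)+w'\omega(1-\omega)\}.\end{aligned} \tag{2.4}$$

Both are nonnegative, convex, lower semicontinuous and positively homogeneous. The choices $\omega=0$ and $\omega=b$ show that $\psi(w,w',\eta)\ge\max\{\varphi(w,\eta),\varphi(w',\eta)\}$. Both functions equal $+\infty$ when $w=0<\eta$, while $\varphi(0,0)=0$ and $\psi(0,w',0)=w'/4$.

**Lemma 2.2.** *Let $0<w<4w'$ and $\eta\ge0$.*

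*(i) The unique maximizer for $\varphi$ is $b=t(w,\eta):=(w-\eta)/(2w)$, and $\varphi(w,\eta)=(w-\eta)^2/(4w)$.*

*(ii) The unique maximizer for $\psi$ satisfies $\omega<1$, $b<1$ and*

$$\omega=\frac{2w'-w-\eta}{4w'-w},\qquad b-\omega=\frac{ww'-\eta(2w'-w)}{w(4w'-w)}. \tag{2.5}$$

*(iii) With $k:=\big(\eta(2w'-w)-ww'\big)/(2w')$,*

$$\psi(w,w',\eta)=\varphi(w',\eta)+\frac{k^2w'}{w(4w'-w)}=\frac{w'+\eta^2/w-(3-w/w')\eta}{4-w/w'}. \tag{2.6}$$

*(iv) The partial derivatives of $\varphi$ and $\psi$ are the coefficients of $w,w',\eta$ in (2.4), evaluated at the maximizers.*

*Proof.* Both quadratics in (2.4) are strictly concave, which gives (i) and (iv). The stationarity equations for $\psi$ are $w(1-2b+\omega)=\eta$ and $w'(1-2\omega)=w(1-b)$. They give (2.5), and also

$$1-\omega=\frac{2w'+\eta}{4w'-w}>0,\qquad 1-b=\frac{1-\omega}2+\frac{\eta}{2w}>0.$$

For (iii), put $d=b-\omega$ and $\omega=t(w',\eta)+s$. The second quadratic becomes $\varphi(w',\eta)-w's^2-wds-wd^2-kd$. Maximizing over $s$ and then $d$ gives the first expression in (2.6), and expanding it gives the second. □

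We set $t(0,0):=1/2$.

**Definition 2.3.** Fix a schedule $\sigma$ and $\varepsilon\in[0,1]$. Increments $\delta_1,\dots,\delta_T\ge0$ define the *weights*

$$w_{i,n}:=\varepsilon+\sum_{l\le n,\ \sigma_l=i}\delta_l\quad(0\le i\le m),\qquad \eta_n:=w_{0,n}.$$

Let

$$\Lambda_n:=1+\mu\eta_n-\sum_{i=1}^m\ell_i\varphi(w_{i,n},\eta_n).$$

If $\sigma_n=0$, put $C_n:=\Lambda_n$. If $\sigma_n=i\ge1$, let $C_n$ be the same expression with $\varphi(w_{i,n},\eta_n)$ replaced by $\psi(w_{i,n-1},w_{i,n},\eta_n)$. The weights are *admissible* if $C_1,\dots,C_T\ge0$. Define

$$K_\varepsilon(\sigma):=\max\{\Lambda_T:\ \delta_n\ge0,\ C_n\ge0,\ n=1,\dots,T\},\qquad K(\sigma):=K_0(\sigma). \tag{2.7}$$

The functions $\Lambda_T$ and $C_n$ are concave in the increments, so (2.7) is a convex program. Positive $\varepsilon$ is needed only in the proof of the lower bound.

**Lemma 2.3.** *The maximum in (2.7) is attained, $K_\varepsilon(\sigma)\ge1$, and $\limsup_{\varepsilon\downarrow0}K_\varepsilon(\sigma)\le K(\sigma)$.*

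*Proof.* Zero increments give $C_n=\Lambda_n=1+\mu\varepsilon$. Admissible weights satisfy $\Lambda_n\ge C_n\ge0$, and therefore

$$\ell_i(w_{i,n}-\eta_n)^2\le4w_{i,n}(1+\mu\eta_n),\qquad i=1,\dots,m. \tag{2.8}$$

So a bound on $\eta_n$ bounds every $w_{i,n}$, and a bound on $w_{1,n}$ bounds $\eta_n$. Only one weight changes at each step. By induction, admissible weights are bounded uniformly in $\varepsilon\in[0,1]$. The claims follow from compactness and the upper semicontinuity of $C_n$ and $\Lambda_T$. □

## 3. An Alternating Preconditioned Primal-dual Gradient Algorithm

We prove that $\mathcal E(\sigma)=K(\sigma)^{-1/2}$. A feasible point of (2.7) gives an algorithm, and Lagrange multipliers give a hard problem. This use of duality goes back to performance estimation [5].

Write $t_{i,n}:=t(w_{i,n},\eta_n)$. The algorithm maintains an estimate $x_n$ of $x^*$ and estimates $a_i$ of $a_i^*$.

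---

**Algorithm 3.1:** Alternating Preconditioned Primal-dual Gradient Algorithm.

**Initialization:** Take a schedule $\sigma$, admissible weights with $\varepsilon=0$, and $x_0\in X$. Set $r_j=v_j=0$ for $j=1,\dots,m$, and $n=1$.

**Step 1.** If $\delta_n=0$, put $x_n=x_{n-1}$ and go to Step 4. Otherwise write $x=x_{n-1}$ and $a_j=r_j+t_{j,n-1}x$.

**Step 2** (if $\sigma_n=i\ge1$). Let $(w,w',\eta)=(w_{i,n-1},w_{i,n},\eta_n)$ and $q=w/w'$, and define $k$ by the formula in Lemma 2.2(iii). Put $\nu=\ell_ik/(2\Lambda_n)$, with $\nu=0$ if $k=0$. Compute

$$\begin{aligned}&u=(1-q)x+q(v_i+a_i),\qquad e=\nabla F_i(u)-a_i,\qquad x_n=x-\nu e,\\ &r_i\leftarrow a_i-t_{i,n}x+(1-q/2)e,\qquad v_i\leftarrow u-\nabla F_i(u).\end{aligned}$$

**Step 3** (if $\sigma_n=0$). Let $B=\sum_j\ell_j/(4w_{j,n})$, $\gamma=\delta_n/(\Lambda_{n-1}+\Lambda_n+\delta_n^2B)$ and $M=\gamma AA^\top$. Compute

$$\begin{aligned}&z=x-\gamma\Big(\mu x+\sum_j\ell_ja_j\Big),\qquad y_n=\mathrm{Prox}^M_{h^*}(M^{-1}Az),\qquad x_n=z-\gamma A^\top y_n,\\ &r_j\leftarrow r_j+\frac{\delta_n}{2w_{j,n}}x_n\qquad(j=1,\dots,m).\end{aligned}$$

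**Step 4.** If $n=T$, return $x_T$. Otherwise increase $n$ by one and go to Step 1.

---

**Remark 3.1.** The algorithm is well defined. By admissibility, $w_{j,n}=0$ implies $\eta_n=0$. In Step 3 we have $\eta_n>0$, so all weights are positive and $\gamma>0$. In Step 2 we have

$$\ell_ik^2w'\le\Lambda_nw(4w'-w). \tag{3.1}$$

For $w>0$ this is the condition $C_n\ge0$, by (2.6). For $w=0$ it holds because $\eta=k=0$. In particular, $k\ne0$ implies $\Lambda_n>0$.

For $\xi\in X$ and $\alpha=(\alpha_1,\dots,\alpha_m)\in X^m$, define

$$\begin{aligned}S_n(\xi,\alpha)&:=(1+\mu\eta_n)\|\xi\|^2+\sum_j\ell_j\Big(\eta_n\langle\xi,\alpha_j\rangle+w_{j,n}\big(\|\alpha_j\|^2-\langle\xi,\alpha_j\rangle\big)\Big)\\ &\ =\Lambda_n\|\xi\|^2+\sum_j\ell_jw_{j,n}\|\alpha_j-t_{j,n}\xi\|^2.\end{aligned} \tag{3.2}$$

Let $r_{j,n}$ be the value of $r_j$ after step $n$. Let $u_{j,n}$ be the latest point at which $\nabla F_j$ has been evaluated by then. If there is none, then $w_{j,n}=0$ and we take $u_{j,n}=x_0$. Put

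$$\xi^n:=x_n-x^*,\qquad \alpha^n_j:=r_{j,n}+t_{j,n}x_n-a_j^*.$$

Our Lyapunov function is

$$\mathcal L_n:=S_n(\xi^n,\alpha^n)+\sum_j\ell_jw_{j,n}D_j(u_{j,n}).$$

The terms $D_j$ and their use in Lemma 3.1 come from the one-function analyses [12, 14]. Here each term has its own weight, and the form $S_n$ couples them.

In the next two proofs, $\xi=\xi^{n-1}$, $\alpha=\alpha^{n-1}$ and $\beta_j:=\alpha_j-t_{j,n}\xi$.

**Lemma 3.1.** *Let Assumption 2.1 hold. If step $n$ uses Step 2, then $\mathcal L_n\le\mathcal L_{n-1}$.*

*Proof.* Apply Lemma 2.1 with $z=x^*$ and with $z=u_{i,n-1}$, and add the results with weights $w'-w$ and $w$. Since $w'u-wv_i=(w'-w)x+wa_i$ for the old value of $v_i$, we get

$$w'D_i(u)-wD_i(u_{i,n-1})\le J:=\big\langle\alpha_i+e,\ (w'-w)(\xi-\alpha_i)-w'e\big\rangle.$$

It remains to show that $S_{n-1}(\xi,\alpha)-\ell_iJ\ge S_n(\xi^n,\alpha^n)$. Note that $k=w'-w-(2w'-w)t_{i,n}$. The two expressions in (3.2) give

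$$\begin{aligned}S_{n-1}(\xi,\alpha)-\ell_iJ&=S_n(\xi,\alpha)-\ell_i\big\langle e,\ k\xi-(2w'-w)\beta_i\big\rangle+\ell_iw'\|e\|^2\\ &=\Lambda_n\|\xi-\nu e\|^2+\ell_iw'\|\beta_i+(1-q/2)e\|^2+\sum_{j\ne i}\ell_jw_{j,n}\|\beta_j\|^2\\ &\quad+\Big(\frac{\ell_iw(4w'-w)}{4w'}-\Lambda_n\nu^2\Big)\|e\|^2.\end{aligned}$$

The last coefficient is nonnegative by (3.1). By the updates of Step 2, the other terms add up to $S_n(\xi^n,\alpha^n)$. □

**Lemma 3.2.** *Let Assumption 2.1 hold. If step $n$ uses Step 3, then $\mathcal L_n\le\mathcal L_{n-1}$.*

*Proof.* Put $e=x_n-x_{n-1}$, $\delta=\delta_n$ and $\zeta=\mu\xi+\sum_j\ell_j\alpha_j$. By (2.2), (2.3) and the monotonicity of $\partial(h\circ A)$,

$$\langle\xi+e,\ \zeta+e/\gamma\rangle\le0.$$

Since $S_n(\xi,\alpha)-S_{n-1}(\xi,\alpha)=\delta\langle\xi,\zeta\rangle$, it follows that

$$S_{n-1}(\xi,\alpha)\ge S_n(\xi,\alpha)+\delta\langle e,\zeta+\xi/\gamma\rangle+\frac\delta\gamma\|e\|^2. \tag{3.3}$$

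The quantity $\Lambda_n$ is quadratic in $\eta_n$, and Taylor's formula gives

$$\Lambda_{n-1}=\Lambda_n-\delta\Big(\mu+\sum_j\ell_jt_{j,n}\Big)-\delta^2B.$$

By the choice of $\gamma$, this yields $\delta(\zeta+\xi/\gamma)=2\Lambda_n\xi+\delta\sum_j\ell_j\beta_j$. The right side of (3.3) therefore equals

$$\Lambda_n\|\xi+e\|^2+\sum_j\ell_jw_{j,n}\Big\|\beta_j+\frac{\delta e}{2w_{j,n}}\Big\|^2+\Lambda_{n-1}\|e\|^2.$$

Because $t_{j,n-1}-t_{j,n}=\delta/(2w_{j,n})$, the first two terms add up to $S_n(\xi^n,\alpha^n)$. The last term is nonnegative, and the terms containing $D_j$ do not change. □

**Theorem 3.1.** *Let Assumption 2.1 hold. Algorithm 3.1 satisfies*

$$\Lambda_n\|x_n-x^*\|^2\le\|x_0-x^*\|^2,\qquad n=0,\dots,T.$$

*In particular, $\mathcal E(\sigma)\le K(\sigma)^{-1/2}$.*

*Proof.* By (3.2) and Lemmas 2.1, 3.1 and 3.2, we have $\Lambda_n\|\xi^n\|^2\le\mathcal L_n\le\mathcal L_0=\|\xi^0\|^2$. □

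We turn to the lower bound. Fix $\varepsilon\in(0,1]$ and optimal weights for (2.7). Add a dummy step with $\sigma_{T+1}=0$ and $\delta_{T+1}=0$, so that $C_{T+1}=\Lambda_T$.

For $1\le n\le T+1$ and $1\le i\le m$, define the following numbers.

- If $\sigma_n\ne i$, let $b_{i,n}$ be the maximizer for $\varphi(w_{i,n},\eta_n)$, and let $c_{i,n}:=b_{i,n}(1-b_{i,n})$.
- If $\sigma_n=i$, let $(b_{i,n},\omega_n)$ be the maximizer for $\psi(w_{i,n-1},w_{i,n},\eta_n)$. Put $d_n:=b_{i,n}-\omega_n$ and
$$c_{i,n}:=d_n(1-b_{i,n})+\omega_n(1-\omega_n)=b_{i,n}(1-b_{i,n})+\omega_nd_n.$$

Finally, let $s_n:=-\mu-\sum_i\ell_ib_{i,n}$.

**Lemma 3.3.** *There are $\pi_1,\dots,\pi_T\ge0$ and $\pi_{T+1}=1$ with the following properties.*

*(i) For each $n\le T$, the number*

$$R_n:=\begin{cases}\pi_n\omega_n(1-\omega_n)+\sum_{l=n+1}^{T+1}\pi_lc_{i,l}, & \sigma_n=i\ge1,\\[1mm] \sum_{l=n}^{T+1}\pi_ls_l, & \sigma_n=0,\end{cases}$$

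*satisfies $R_n\ge0$ and $R_n\delta_n=0$.*

*(ii) $\sum_{n=1}^{T+1}\pi_n\le K_\varepsilon(\sigma)$.*

*(iii) If $\sigma_n\ge1$ and $\pi_n>0$, then $d_n\le0\le\omega_n$.*

*Proof.* (i) Since $\varepsilon>0$, the functions $C_n$ are differentiable on the orthant of increments. Zero increments satisfy $C_n>0$, which is Slater's condition. Hence there are $\pi_n\ge0$ with $\pi_nC_n=0$ for $n\le T$ such that the optimal increments maximize $\Theta:=\sum_{n=1}^{T+1}\pi_nC_n$ over the orthant. By Lemma 2.2(iv), $\partial\Theta/\partial\delta_n=-\ell_{\sigma_n}R_n$, where $\ell_0:=1$. This proves (i).

(ii) Inserting the maximizers in (2.4) writes each $C_n$ as $1$ plus a linear form in $(\varepsilon,\delta_1,\dots,\delta_T)$. Collecting terms gives

$$K_\varepsilon(\sigma)=\Theta=\sum_{n=1}^{T+1}\pi_n-\sum_{n=1}^T\ell_{\sigma_n}R_n\delta_n+\varepsilon\sum_{n=1}^{T+1}\pi_n\Big(\mu+\sum_{i=1}^m\ell_i(b_{i,n}-c_{i,n})\Big).$$

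The second sum vanishes by (i). Each $b_{i,n}-c_{i,n}$ has the form $b^2$ or $b^2-b\omega+\omega^2$, so the third sum is nonnegative.

(iii) Let $\sigma_n=i$ and $\pi_n>0$. Lemma 2.2 gives three facts. At a call $l$ of type $i$, the inequality $w_{i,l}\ge\eta_l$ implies $\omega_l\ge0$. At such a call, $w_{i,l-1}\le\eta_l$ implies $d_l\le0$. At any step $l$ with $w_{i,l}=w_{i,l-1}$, the number $c_{i,l}$ has the sign of $w_{i,l}-\eta_l$. Moreover, for two calls $j<j'$ of type $i$,

$$R_j=\pi_j\omega_j(1-\omega_j)+\sum_{j<l<j'}\pi_lc_{i,l}+\pi_{j'}d_{j'}(1-b_{i,j'})+R_{j'}. \tag{3.4}$$

Suppose that $\omega_n<0$. Then $w_{i,n}<\eta_n$. Let $j'$ be the first later call of type $i$ with a positive increment, so that $R_{j'}=0$. Since $\eta$ is nondecreasing, we have $c_{i,l}\le0$ for $n<l<j'$, and $d_{j'}\le0$. Thus (3.4) with $j=n$ gives $R_n<0$. If there is no such $j'$, the definition of $R_n$ gives $R_n<0$ directly. Both cases contradict (i).

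Suppose that $d_n>0$. Then $w_{i,n-1}>\eta_n\ge\varepsilon$, so there is a last call $j<n$ of type $i$ with a positive increment. For it, $R_j=0$, $\omega_j\ge0$, and $c_{i,l}\ge0$ for $j<l<n$. But (3.4) with $j'=n$ gives $R_j>0$, a contradiction. □

We now build the hard problem. As in [3, 4], its smooth terms are smoothed maxima of affine functions. Let $e_1,\dots,e_{T+1}$ be the standard basis of $\mathbb R^{T+1}$, and let $P_n$ be the orthogonal projection onto $E_n:=\operatorname{span}\{e_1,\dots,e_n\}$, with $E_0=\{0\}$. Put

$$\bar x:=\sum_n\sqrt{\pi_n}\,e_n,\qquad \bar a_i:=\sum_nb_{i,n}\sqrt{\pi_n}\,e_n,\qquad \bar s:=\sum_ns_n\sqrt{\pi_n}\,e_n.$$

Then $\mu\bar x+\sum_i\ell_i\bar a_i+\bar s=0$.

**Lemma 3.4.** *There are convex functions $\bar F_1,\dots,\bar F_m$ on $\mathbb R^{T+1}$ with $1$-Lipschitz gradients, and a polytope $Z$ with support function $\bar h$, such that:*

*(i) $\nabla\bar F_i(\bar x)=\bar a_i$ and $\bar s\in\partial\bar h(\bar x)$.*

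*(ii) If $n\le T$ and $z\in E_{n-1}$, then $\nabla\bar F_i(z)\in E_n$ when $\sigma_n=i\ge1$, and $\operatorname{Proj}_Z(z)\in E_{n-1}$ when $\sigma_n=0$.*

*Proof.* Let $Z$ be the convex hull of $\bar s$ and the points $P_{n-1}\bar s$ with $n\le T$ and $\sigma_n=0$. For these $n$ we have $\langle\bar s-P_{n-1}\bar s,\bar x\rangle=R_n\ge0$. Hence $\bar s\in\partial\bar h(\bar x)$. Also $P_{n-1}Z\subseteq Z$, so the point of $Z$ nearest to a vector of $E_{n-1}$ lies in $E_{n-1}$.

Now fix $i\ge1$. Let $I$ consist of the calls of type $i$ and the index $T+1$. Define

$$p_n:=P_{n-1}\bar a_i+d_n\sqrt{\pi_n}\,e_n\quad(n\in I,\ n\le T),\qquad p_{T+1}:=\bar a_i,$$

and $o_n:=-\sum_{l\in I,\ l<n}\pi_l\omega_ld_l$ for $n\in I$. By Lemma 3.3(iii), $o_n$ is nondecreasing. For $\lambda$ in the unit simplex of $\mathbb R^I$, write $p(\lambda)=\sum_n\lambda_np_n$, and set

$$\bar F_i(z):=\max_\lambda\Big\{\langle p(\lambda),z\rangle-\tfrac12\|p(\lambda)\|^2-\sum_n\lambda_no_n\Big\}.$$

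This is the Moreau envelope of $\max_{n\in I}(\langle p_n,\cdot\rangle-o_n)$. It is convex, its gradient is $1$-Lipschitz, and $\nabla\bar F_i(z)=p(\lambda)$ for every maximizer $\lambda$. The maximized function is concave in $\lambda$, with partial derivatives

$$\kappa_n=\langle p_n,z-p(\lambda)\rangle-o_n.$$

Take $z=\bar x$ and let $\lambda$ be the vertex $T+1$. For $n\in I$ with $n\le T$,

$$\kappa_{T+1}-\kappa_n=\pi_n\omega_n(1-b_{i,n})+\sum_{l>n}\pi_lb_{i,l}(1-b_{i,l})+\sum_{l\ge n,\ \sigma_l=i}\pi_l\omega_ld_l=R_n\ge0.$$

This vertex is therefore optimal, which proves (i).

Next let $\sigma_n=i$ and $z\in E_{n-1}$. Let $\lambda$ be optimal on the face spanned by the indices at most $n$. Then $p(\lambda)\in E_n$, and its $n$th coordinate is $\lambda_nd_n\sqrt{\pi_n}$. For $l\in I$ with $l>n$, the vector $p_l-p_n$ is orthogonal to $E_{n-1}$ and has $n$th coordinate $\omega_n\sqrt{\pi_n}$. Hence

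$$\kappa_l-\kappa_n=-\lambda_n\pi_n\omega_nd_n-(o_l-o_n)\le(1-\lambda_n)\pi_n\omega_nd_n\le0.$$

So $\lambda$ is optimal on the whole simplex, and $\nabla\bar F_i(z)\in E_n$. □

**Theorem 3.2.** *For the class of problems in Assumption 2.1 and every schedule $\sigma$,*

$$\mathcal E(\sigma)=K(\sigma)^{-1/2}.$$

*Algorithm 3.1 with optimal weights attains this value. The lower bound already holds with $A=I$ in every dimension $d\ge2T+2$.*

*Proof.* By Theorem 3.1, only the lower bound remains. We use the resisting oracle argument of [10]. For a $d\times(T+1)$ matrix $U$ with orthonormal columns $U_1,\dots,U_{T+1}$, consider

$$f_i(x)=\frac{\mu_i}2\|x\|^2+\ell_i\bar F_i(U^\top x),\qquad h(x)=\bar h(U^\top x),\qquad A=I,\qquad x_0=0.$$

Assumption 2.1 holds, and $x^*=U\bar x$ by (2.2) and Lemma 3.4(i). Since $h^*$ is the indicator function of $UZ$, a call of type $0$ at $z$ returns $U\operatorname{Proj}_Z(U^\top z/\gamma)$.

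Take a method following $\sigma$, with query points $z_1,\dots,z_T$ and output $z_{T+1}$. We choose $U$ while the method runs. Once $z_n$ is known, take a unit vector $U_n$ orthogonal to $z_1,\dots,z_n$ and $U_1,\dots,U_{n-1}$. This is possible because $d\ge2T+2$.

All later columns will also be orthogonal to $z_n$. Hence $U^\top z_n\in E_{n-1}$, and by Lemma 3.4(ii) the $n$th answer depends only on $U_1,\dots,U_n$. The answers given are therefore those of the final problem. For that problem,

$$\|z_{T+1}-x^*\|\ge|\langle U_{T+1},x^*\rangle|=1,\qquad \|x_0-x^*\|^2=\sum_n\pi_n\le K_\varepsilon(\sigma).$$

The worst-case error of the method is thus at least $K_\varepsilon(\sigma)^{-1/2}$. Let $\varepsilon\downarrow0$ and apply Lemma 2.3. □

## 4. Optimal Rates for the Three-composite Problem

Throughout this section, $m=2$ and Assumption 2.1 holds.

### 4.1. The cyclic order

Let $\sigma^N$ consist of $N$ repetitions of $(1,2,0)$. Each repetition makes as many calls of each type as an iteration of the method in [8].

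For $\rho\in(0,1]$ and $\theta>0$, (2.6) gives

$$\psi_\rho(\theta):=\psi(\rho\theta,\theta/\rho,1)=\frac{(\theta+1/\theta)/\rho-3+\rho^2}{4-\rho^2}.$$

Write $\varphi(w):=\varphi(w,1)=(w+1/w-2)/4$, and define

$$\begin{aligned}&G_1:=\ell_1\psi_\rho(\theta_1)+\ell_2\varphi(\rho\theta_2),\qquad G_2:=\ell_1\varphi(\theta_1/\rho)+\ell_2\psi_\rho(\theta_2),\\ &\Gamma(\rho):=\min_{\theta_1,\theta_2>0}\max\{G_1,G_2\}.\end{aligned} \tag{4.1}$$

Both $\psi_\rho$ and $\varphi$ are convex with their unique minimum at $1$. So the minimum in (4.1) is attained with $\theta_1\in[\rho,1]$ and $\theta_2\in[1,1/\rho]$, and $\Gamma$ is continuous. The substitution $(\theta_1,\theta_2)\mapsto(1/\theta_2,1/\theta_1)$ shows that $\Gamma$ is symmetric in $\ell_1,\ell_2$. We also use the strictly decreasing function

$$\Psi(\rho):=\psi_\rho(1)=\frac{(1-\rho)^2}{\rho(2-\rho)},$$

which satisfies $\ell\,\Psi(\rho(\ell))=\mu$.

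**Theorem 4.1.** *The equation $\Gamma(\rho)=\mu$ has exactly one root $\rho_*\in(0,1)$. There are constants $c,C>0$, depending only on $\mu,\ell_1,\ell_2$, such that*

$$c\rho_*^N\le\mathcal E(\sigma^N)\le C\rho_*^N,\qquad N\ge1.$$

*Algorithm 3.1 with the weights (4.2) below achieves the upper bound for all $N$.*

*Proof.* We have $\Gamma(1)=0$ and $\Gamma(\rho)\ge\ell_1\Psi(\rho)\to\infty$ as $\rho\to0$, so a root exists. Let $\rho$ be any root, with minimizers $\theta_1\in[\rho,1]$ and $\theta_2\in[1,1/\rho]$. We show that $\rho^{2N}K(\sigma^N)$ stays between two positive constants. This proves uniqueness and, by Theorem 3.2, the bounds.

Denote the weights after $j$ repetitions by $w_1^{(j)},w_2^{(j)},\eta^{(j)}$. For $j\ge1$, choose

$$\eta^{(j)}=\frac{4\rho^{1-2j}}{\ell_1\theta_1+\ell_2\theta_2},\qquad w_i^{(j)}=\rho\theta_i\eta^{(j)}. \tag{4.2}$$

The first two calls have $\eta=0$, and $C_1\ge C_2=1-(\ell_1w_1^{(1)}+\ell_2w_2^{(1)})/4=0$. At every later call of type $i\ge1$, homogeneity gives $C_n=1+\eta_n(\mu-G_i)\ge1$. At a call of type $0$, the inequality $G_1\le\mu$ gives

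$$C_n=\Lambda_n\ge1+\eta_n\ell_1\big(\psi_\rho(\theta_1)-\varphi(\rho\theta_1)\big).$$

The last difference is positive, because by (2.5) the unique maximizer for $\psi_\rho(\theta_1)$ has $\omega>0$. Hence the weights are admissible, and $\Lambda_{3N}$ is at least a positive constant times $\rho^{-2N}$.

For the converse, optimality in (4.1) gives $\pi\in[0,1]$ such that $\pi G_1+(1-\pi)G_2$ equals $\mu$ and is stationary at $(\theta_1,\theta_2)$. Consider

$$\begin{aligned}W(w_1,w_1',w_2,w_2',\eta):={}&\pi\big(\ell_1\psi(w_1,w_1',\eta)+\ell_2\varphi(w_2,\eta)\big)\\ &+(1-\pi)\big(\ell_1\varphi(w_1',\eta)+\ell_2\psi(w_2,w_2',\eta)\big)-\mu\eta.\end{aligned}$$

This function is convex and positively homogeneous, and it vanishes at $(\rho\theta_1,\theta_1/\rho,\rho\theta_2,\theta_2/\rho,1)$. Let $\beta_i:=\partial W/\partial w_i'$ at that point. Stationarity gives $\partial W/\partial w_i=-\beta_i/\rho^2$, and Euler's identity then gives $\partial W/\partial\eta=0$. By convexity,

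$$W\ge\sum_{i=1}^2\beta_i(w_i'-w_i/\rho^2)\quad\text{everywhere}. \tag{4.3}$$

Here $\beta_1=-\rho^2\pi\ell_1\,\partial_w\psi(\rho\theta_1,\theta_1/\rho,1)$ and $\beta_2=(1-\pi)\ell_2\,\partial_{w'}\psi(\rho\theta_2,\theta_2/\rho,1)$. Since $\rho\theta_1<1<\theta_2/\rho$, Lemma 2.2 shows that the first derivative is negative and the second is positive. So $\beta_1,\beta_2\ge0$, and $\beta_i>0$ for some $i$.

Now take any admissible weights, and put $V_j=\beta_1w_1^{(j)}+\beta_2w_2^{(j)}$. The constraints at the two gradient calls of repetition $j$ give $W\le1$. By (4.3), $V_j\le1+V_{j-1}/\rho^2$. Hence $w_i^{(N)}=O(\rho^{-2N})$ for an index $i$ with $\beta_i>0$. Finally, the choice $b=-\mu/\ell_i$ in the definition of $\varphi$ yields

$$\Lambda_{3N}\le1+\mu(1+\mu/\ell_i)\,w_i^{(N)}=O(\rho^{-2N}).\qquad\square$$

For the asymptotic statements we use the following expansions at $u=u'=0$, which follow from Lemma 2.2:

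$$\varphi(e^u,1)=\frac{u^2}4+O(u^4),\qquad \psi(e^u,e^{u'},1)=\frac{u^2-uu'+u'^2}3+O(|u|^3+|u'|^3). \tag{4.4}$$

**Theorem 4.2.** *Let $\ell_2\le\ell_1$ and $\rho_1:=\rho(\ell_1)$. Then:*

*(i) $\rho_1\le\rho_*<\rho(\ell_1+\ell_2/2)$.*

*(ii) $\rho_*=\rho_1$ if and only if*

$$\frac{\ell_2}{\ell_1}\le\frac{\rho_1(2+\rho_1)^2}{4(1+\rho_1)^2}. \tag{4.5}$$

*(iii) As $\mu\to0$ with $\ell_1,\ell_2$ fixed, $\ln(1/\rho_*)\sim\sqrt{\mu/\ell_*}$, where $\ell_*$ is given by (1.2).*

*Proof.* (i) We have $\varphi(\rho)=\varphi(1/\rho)=\frac{2-\rho}4\Psi(\rho)$. Taking $\theta_1=\theta_2=1$ for the upper estimate, we obtain

$$\ell_1\Psi(\rho_*)\le\Gamma(\rho_*)=\mu<(\ell_1+\ell_2/2)\Psi(\rho_*).$$

The claim follows because $\Psi$ is strictly decreasing.

(ii) At $\rho=\rho_1$ we have $G_1\ge\mu$, with equality only for $\theta_1=1$ and $\theta_2=1/\rho$. So $\Gamma(\rho_1)=\mu$ if and only if $G_2\le\mu$ at that point. This condition reads

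$$\ell_1\frac{(1-\rho)^2}{4\rho}+\ell_2\frac{(1-\rho^2)^2}{\rho^2(4-\rho^2)}\le\ell_1\frac{(1-\rho)^2}{\rho(2-\rho)},$$

which simplifies to (4.5).

(iii) Put $\rho=e^{-\tau}$, $\theta_1=e^{-\tau a}$ and $\theta_2=e^{\tau b}$, with $a,b\in[0,1]$. By (4.4), as $\tau\to0$ the ratio $\Gamma(\rho)/\tau^2$ tends to

$$\min_{a,b\in[0,1]}\max\Big\{\ell_1\Big(1+\frac{a^2}3\Big)+\ell_2\frac{(1-b)^2}4,\ \ \ell_1\frac{(1-a)^2}4+\ell_2\Big(1+\frac{b^2}3\Big)\Big\}.$$

For $\pi\in[0,1]$, the minimum over $a$ of $\pi(1+a^2/3)+(1-\pi)(1-a)^2/4$ is $4\pi/(3+\pi)$. By the minimax theorem, the limit therefore equals

$$4(\ell_1+\ell_2)-12\min_{\pi\in[0,1]}\Big(\frac{\ell_1}{3+\pi}+\frac{\ell_2}{4-\pi}\Big).$$

If $\ell_2\le9\ell_1/16$, this minimum is attained at $\pi=1$. Otherwise it equals $(\sqrt{\ell_1}+\sqrt{\ell_2})^2/7$. In both cases the limit is $\ell_*$. Since $\rho_*\to1$ by (i), the claim follows. □

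**Remark 4.1.** By [4, Corollary 3], every deterministic method using $N$ gradients of a $\mu$-strongly convex, $(\mu+\ell)$-smooth function has worst-case error at least $(\mu/(\mu+\ell))^{1/4}\rho(\ell)^N$. This has two consequences.

(i) Take $h=0$ and $F_1=F_2$. A method that evaluates $\nabla f$ and $\nabla g$ at one common point per iteration then has a rate no better than $\rho(\ell_1+\ell_2)$. By Theorem 4.2(i), Algorithm 3.1 has a strictly better worst-case rate than all such methods.

(ii) Take $h=0$ and $F_2=0$. Under (4.5), the rate of Algorithm 3.1 per evaluation of $\nabla f$ is optimal even among deterministic methods with unlimited access to $g$ and $h$.

**Example 4.1.** Let $\mu=1$, $\ell_1=99$ and $\ell_2=51$. Then (4.5) holds, so $\rho_*=0.9$. The optimal rate for the merged problem is $1-1/\sqrt{151}\approx0.9186$.

### 4.2. Other orders

Let $\Sigma_N$ be the set of all schedules with at most $N$ calls of each of the three types. These schedules need not be periodic. We show that, as $\mu\to0$, none of them improves on the cyclic order to leading order. By (4.4), the relevant quadratic form is

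$$Q(u,u'):=\tfrac43(u^2-uu'+u'^2)=u^2+\tfrac43(u'-u/2)^2=(u'-u)^2+\tfrac13(u+u')^2. \tag{4.6}$$

**Lemma 4.1.** *Suppose that a point of $\mathbb R^2$ makes, in any order, $n_1$ moves $(u,v)\to(u',v)$ with $Q(u,u')+v^2\le1$ and $n_2$ moves $(u,v)\to(u,v')$ with $u^2+Q(v,v')\le1$. Let $(\Delta_1,\Delta_2)$ be its total displacement. For $\lambda_1,\lambda_2\ge0$ and $\Pi:=(\lambda_1^2+\frac32\lambda_1\lambda_2+\lambda_2^2)^{1/2}$,*

$$\sum_{i=1}^2\lambda_i\big(\Delta_i-\tfrac34n_i\big)\le\Pi-\tfrac34(\lambda_1+\lambda_2). \tag{4.7}$$

*Proof.* Put $\chi_i=\Delta_i-\frac34n_i$. Let $u_0,u_1,\dots$ and $v_0,v_1,\dots$ be the successive values of the two coordinates. Since $\Pi\ge\lambda_1+\frac34\lambda_2$ and $\Pi\ge\lambda_2+\frac34\lambda_1$, the right side of (4.7) is at least $\frac14\max\{\lambda_1,\lambda_2\}$.

By (4.6) and the symmetry of $Q$, both ends of each move lie in the unit disc. Thus $\Delta_1^2+\Delta_2^2\le4$. If $n_1=1$, then $\Delta_1\le1$. If $n_1=2$, then

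$$\Delta_1=(u_2-u_1/2)-(u_0-u_1/2)\le\sqrt3.$$

So $\chi_1\le1/4$ in all cases, and likewise $\chi_2\le1/4$. This proves (4.7) unless $\chi_1,\chi_2>0$. In the remaining case, $\Delta_1^2+\Delta_2^2\le4$ forces $(n_1,n_2)\in\{(1,1),(2,1),(1,2)\}$.

Let $(n_1,n_2)=(2,1)$; the case $(1,2)$ is symmetric. It suffices to prove $\Delta_1+\Delta_2\le5/2$, which means $\chi_1+\chi_2\le1/4$.

- For the order $1,2,1$, (4.6) and the Cauchy–Schwarz inequality give $u_1/2-u_0-v_0/2\le1$ and $u_2-u_1/2+v_1/2\le1$. Thus $\Delta_1+\Delta_2/2\le2$. Adding $\Delta_2/2\le1/2$ gives the claim.
- For the order $1,1,2$, we have $-u_0\le1$ and $u_2^2+\Delta_2^2\le1$. Thus $\Delta_1+\Delta_2\le1+\sqrt2<5/2$.
- For the order $2,1,1$, the same bound follows from $u_2\le1$ and $u_0^2+\Delta_2^2\le1$.

Finally let $(n_1,n_2)=(1,1)$, and assume by symmetry that the order is $1,2$. For any $c,d\in\mathbb R$,

$$\lambda_1\Delta_1+\lambda_2\Delta_2=\big(-\lambda_1u_0+(\lambda_1-c)u_1-dv_0\big)+\big(cu_1-(\lambda_2-d)v_0+\lambda_2v_1\big).$$

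The inverse of the matrix of $Q$ defines the form $a^2+ab+b^2$. By the Cauchy–Schwarz inequality, the right side is at most

$$\sqrt{\lambda_1^2-\lambda_1c+c^2+d^2}+\sqrt{\lambda_2^2-\lambda_2d+c^2+d^2}.$$

These are the distances from $(c,d,0)$ to $(\lambda_1/2,0,\sqrt3\lambda_1/2)$ and to $(0,\lambda_2/2,-\sqrt3\lambda_2/2)$. Choose $(c,d,0)$ on the segment joining these two points. The sum is then the length of the segment, which is $\Pi$. □

**Theorem 4.3.** *Let $\ell_2\le\ell_1$ be fixed, and put*

$$\rho_{\rm all}:=\liminf_{N\to\infty}\ \min_{\sigma\in\Sigma_N}\mathcal E(\sigma)^{1/N}.$$

*Then $\ln(1/\rho_{\rm all})\sim\sqrt{\mu/\ell_*}$ as $\mu\to0$.*

*Proof.* Since $\rho_{\rm all}\le\rho_*$, Theorem 4.2(iii) gives one inequality. For the other, fix $\zeta\in(0,1)$, and take $\sigma\in\Sigma_N$ with optimal weights. Below, $O(1)$ denotes quantities bounded independently of $N$ and $\sigma$.

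If $\mu\eta_T<1/\zeta$, then $K(\sigma)\le1+1/\zeta$. Otherwise let $n_0$ be the first index with $\mu\eta_{n_0}\ge1/\zeta$. This is a call of type $0$, so (2.8) gives $w_{i,n_0}=w_{i,n_0-1}=O(1)$.

For $n\ge n_0$, all weights are positive and $1+\mu\eta_n\le(1+\zeta)\mu\eta_n$. Hence $\ell_i\varphi(w_{i,n}/\eta_n)\le2\mu$, and $\ln(w_{i,n}/\eta_n)\to0$ as $\mu\to0$, uniformly in $n$ and $\sigma$. Put $\mu'=(1+2\zeta)\mu$ and consider the points

$$\frac1{2\sqrt{\mu'}}\Big(\sqrt{\ell_1}\ln\frac{w_{1,n}}{\eta_n},\ \sqrt{\ell_2}\ln\frac{w_{2,n}}{\eta_n}\Big),\qquad n\ge n_0.$$

The quadratic forms in (4.4) are positive definite. So, for $\mu$ below a threshold depending only on $\zeta,\ell_1,\ell_2$, the condition $C_n\ge0$ makes each gradient call after $n_0$ a move as in Lemma 4.1.

The calls of type $0$ divide these moves into at most $N$ blocks, and $\eta$ is constant on each block. Sum (4.7) over the blocks. Its right side is nonnegative and there are at most $N$ moves of each kind, so

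$$\sum_{i=1}^2\lambda_i\sqrt{\ell_i}\,\ln\frac{w_{i,T}}{w_{i,n_0}}\le2N\Pi\sqrt{\mu'}.$$

If $\ell_2\le9\ell_1/16$, take $(\lambda_1,\lambda_2)=(1,0)$. Otherwise take

$$\lambda_1=\sqrt{\ell_1}-\tfrac34\sqrt{\ell_2},\qquad \lambda_2=\sqrt{\ell_2}-\tfrac34\sqrt{\ell_1}.$$

In both cases $\lambda_1,\lambda_2\ge0$ and $\sum_i\lambda_i\sqrt{\ell_i}=\Pi\sqrt{\ell_*}$. We also have $\ln w_{i,T}=\ln\eta_T+O(1)$ and $K(\sigma)\le2\mu\eta_T$. It follows that

$$\ln K(\sigma)\le2N\sqrt{\mu'/\ell_*}+O(1).$$

By Theorem 3.2, $\ln(1/\rho_{\rm all})\le\sqrt{(1+2\zeta)\mu/\ell_*}$ for all sufficiently small $\mu$. Since $\zeta$ was arbitrary, the theorem follows. □

**Remark 4.2.** Outside the range (4.5), we have not proved that the cyclic order is optimal among all schedules for each fixed $\mu$. In that case the results also do not cover methods that choose the type of the next call from earlier answers.
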